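# On the Jumps of the Dirichlet Process with Diffuse Parameter: a Proof by Counting Repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an infinite sample from a Dirichlet process with diffuse parameter $\alpha\mu$ on a standard Borel space. Rolin (1993) showed that its distinct values, in order of appearance, are i.i.d. with law $\mu$ and carry the whole process, and that their masses are obtained by stick-breaking with i.i.d. $B(1,\alpha)$ fractions independent of the values. We give a short proof of this theorem from the definition of the process. One elementary formula, applied with and without conditioning on the process, yields all the joint moments of the fractions.

Keywords: Dirichlet Process, Stick-Breaking, Urn Schemes.

A.M.S.-M.O.S. Primary 60G57; Secondary 62F15, 60C05.

## 1. Introduction.

Rolin (1993, Propositions 3.12 and 3.14) described the jumps of a Dirichlet process with diffuse parameter in the order in which a sample discovers them. He computed the exact distribution of the sample counts and then passed to the limit, using submartingales and a local limit theorem. The law he obtained goes back to McCloskey (1965), and the associated series is that of Sethuraman and Tiwari (1982) and Sethuraman (1994). The theorem says more than that this series has the right distribution: it identifies the terms of the series, almost surely, from the sample. See also Pitman (1996).

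Shorter proofs are known, and the closest ones follow three routes.

- The first removes one atom at a time. It uses the posterior distribution of the process and its self-similarity (Lee and MacEachern (2020)), or a Poisson description of the jumps (Perman, Pitman and Yor (1992)). To obtain the order of appearance, one also follows the sample through each removal.
- The second attaches an infinite two-colour Pólya urn to each distinct value (Broderick, Jordan and Pitman (2013); see the sketch in Miller (2018, section 4)). One checks that these interleaved urns are independent, finds their limiting frequencies, and identifies the limits with the jumps.
- The third expresses the probabilities of sample partitions as mixed moments of the jumps (Pitman (1995)). One computes these probabilities and matches them with the corresponding stick-breaking integrals.

In this paper we only count how often each value is repeated before the next new value appears. The tail probabilities of these counts are the moments of the stick-breaking fractions themselves, and they can be read directly from the urn. Positions, fractions and their independence come out of the same formula. No posterior process, Poisson process, partition formula or change of variables is needed, and no asymptotic frequency enters the derivation of their law.

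We borrow from the second route the idea of ignoring the values found earlier, and from the third the idea of reading moments as sampling probabilities. We have not seen elsewhere the reduction to repetition counts, which replaces the remaining steps of both.

## 2. The Dirichlet Process and its Urn Scheme.

Let $(S,\mathcal S)$ be a standard Borel space, $\mu$ a probability measure on it, and $\alpha>0$. We write $\varepsilon_x$ for the unit mass at $x$, $\nu(x)$ for $\nu(\{x\})$, and $X_1^n$ for $(X_1,\dots,X_n)$.

**Definition** (Ferguson (1973)): A random probability measure $F$ on $S$ is a Dirichlet process, $F\sim\mathcal Di(\alpha\mu)$, if for each finite measurable partition $(B_\ell)$ of $S$ the vector $(F(B_\ell))$ has the Dirichlet distribution with parameters $(\alpha\mu(B_\ell))$. A coordinate with parameter zero vanishes a.s. ∎

Let $F\sim\mathcal Di(\alpha\mu)$ and, given $F$, let $X_1,X_2,\dots$ be i.i.d. with law $F$. We call this sequence the sample.

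**Definition:** Let $\nu$ be a finite nonzero measure on $S$ and $c\ge0$. A sequence $X_1,X_2,\dots$ is a $(\nu,c)$-urn if, for all $n\ge0$ and $B\in\mathcal S$,

$$P[X_{n+1}\in B\mid X_1^n]=\frac{\nu_n(B)}{\nu_n(S)},\qquad \nu_n=\nu+c\sum_{i\le n}\varepsilon_{X_i}.\tag{2.1}$$

∎

The sample is an urn in two ways. The second is the scheme of Blackwell and MacQueen (1973), whose short proof we include.

**Proposition 2.1.** Conditionally on $F$, the sample is an $(F,0)$-urn. Unconditionally, it is an $(\alpha\mu,1)$-urn.

**Proof:** The first statement is the definition of the sample. For the second, let $B_1,\dots,B_{n+1}$ be cells of one finite measurable partition, with repetitions allowed. The moments of the Dirichlet distribution satisfy

$$E\Big[\prod_{i\le n+1}F(B_i)\Big]=E\Big[\prod_{i\le n}F(B_i)\Big]\,\frac{\alpha\mu(B_{n+1})+\#\{i\le n:B_i=B_{n+1}\}}{\alpha+n}.$$

With $A=\{X_1\in B_1,\dots,X_n\in B_n\}$ and $(\nu,c)=(\alpha\mu,1)$, this reads

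$$P[A\cap\{X_{n+1}\in B_{n+1}\}]=E[1_A\,\nu_n(B_{n+1})]/(\alpha+n).$$

Both sides are additive in each $B_i$. The identity therefore holds for arbitrary measurable $B_1,\dots,B_{n+1}$, as one sees by using the partition they generate. The events $A$ form a $\pi$-system generating $\sigma(X_1^n)$, so (2.1) follows. ∎

The plan is to compute one probability for a general urn and to evaluate it for these two.

## 3. Repetitions in an Infinite Sample from the Dirichlet Process.

From now on we make the following assumption.

**Assumption:** $\mu$ is diffuse.

By Proposition 2.1, $X_{n+1}$ is then a new value with probability $\alpha/(\alpha+n)$, whatever $X_1^n$ may be. The probability that no new value appears after time $m$ is thus $\prod_{n\ge m}n/(\alpha+n)=0$. Hence the sample a.s. takes infinitely many distinct values, and the same is true conditionally on almost every $F$.

Let $Z_1,Z_2,\dots$ be these values in order of appearance, and put

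$$S_k=S\setminus\{Z_1,\dots,Z_{k-1}\},\qquad G_k=F(Z_k),\qquad U_k=\frac{F(Z_k)}{F(S_k)}=\frac{G_k}{1-G_1-\dots-G_{k-1}}.\tag{3.1}$$

Proposition 3.1 below shows that the denominator is a.s. positive. Finally, let

$$R_k=\text{the number of repetitions of }Z_k\text{ before }Z_{k+1}\text{ first appears}.$$

For instance, a sample beginning with $x,x,y,x,y,x,y,z$ has $R_1=1$ and $R_2=2$.

### 3.1. Distribution of the Repetitions.

The variables $Z_k$, $S_k$ and $R_k$ make sense for any sequence with infinitely many distinct values.

**Proposition 3.1.** Consider a $(\nu,c)$-urn that a.s. takes infinitely many distinct values. For every $k\ge1$, we have $\nu(S_k)>0$ a.s. and, for $B\in\mathcal S$ and integers $a_1,\dots,a_k\ge0$,

(i) $\displaystyle P[Z_k\in B\mid Z_1^{k-1}]=\frac{\nu(B\cap S_k)}{\nu(S_k)}$,

(ii) $\displaystyle P[R_1\ge a_1,\dots,R_k\ge a_k\mid Z_1^k]=\prod_{j=1}^k\prod_{i=1}^{a_j}\frac{\nu(Z_j)+ci}{\nu(S_j)+ci}$.

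**Proof:** Let $Y_{j,0},Y_{j,1},\dots$ be the successive observations that fall in $S_j$. The first of them is $Z_j$, and the first that differs from $Z_j$ is $Z_{j+1}$. So $R_j\ge a$ if and only if $Y_{j,1}=\dots=Y_{j,a}=Z_j$.

Fix $j$ and $i$, and let $N$ be the index of $Y_{j,i}$ in the sequence. The event $\{N=n+1\}$ consists of a condition on $X_1^n$ (it contains $Z_1,\dots,Z_{j-1}$ and exactly $i$ terms in $S_j$) together with $X_{n+1}\in S_j$. By (2.1), given $X_1^n$ and this event, $Y_{j,i}$ is drawn from the normalized restriction of $\nu_n$ to $S_j$. This restriction is a.s. nonzero, since $X_{n+1}$ falls in $S_j$. Therefore, conditionally on the whole string of observations preceding $Y_{j,i}$,

$$P[Y_{j,i}\in B\mid X_1^{N-1}]=\frac{\nu(B\cap S_j)+c\,\#\{h<i:Y_{j,h}\in B\}}{\nu(S_j)+ci}.\tag{3.2}$$

That string determines $Z_1^{j-1}$, $R_1^{j-1}$ and the $Y_{j,h}$ with $h<i$. Taking $i=0$ gives $\nu(S_j)>0$ a.s. and

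$$P[Z_j\in B\mid Z_1^{j-1},R_1^{j-1}]=\frac{\nu(B\cap S_j)}{\nu(S_j)}.\tag{3.3}$$

For $i\ge1$, take $B=\{Z_j\}$. On the event $\{R_j\ge i-1\}$, the count in (3.2) equals $i$ and the left side is the conditional probability of $\{R_j\ge i\}$. Multiplying over $i=1,\dots,a$ gives

$$P[R_j\ge a\mid Z_1^{j},R_1^{j-1}]=\prod_{i=1}^{a}\frac{\nu(Z_j)+ci}{\nu(S_j)+ci}.\tag{3.4}$$

Neither right side involves $R_1^{j-1}$. So, in the chain rule for $Z_1,R_1,\dots,Z_k,R_k$, the factors (3.3) give the law of $Z_1^k$, and the factors (3.4) give the law of $R_1^k$ conditionally on $Z_1^k$. These are (i) and (ii). ∎

### 3.2. Distribution of the Jump Positions and Jump Sizes.

We now reach the main theorem. Recall that $B(1,\alpha)$ is the law with density $\alpha(1-u)^{\alpha-1}$ on $(0,1)$, and that its moments are

$$m(a)=\int_0^1u^a\,\alpha(1-u)^{\alpha-1}du=\prod_{i=1}^a\frac{i}{\alpha+i}.$$

**Proposition 3.2.** Under the assumption, the variables $Z_1,Z_2,\dots,U_1,U_2,\dots$ are mutually independent, with $Z_k\sim\mu$ and $U_k\sim B(1,\alpha)$.

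**Proof:** Apply Proposition 3.1 to the $(\alpha\mu,1)$-urn. Here $\nu(Z_j)=0$ and $\nu(S_j)=\alpha$, so the $Z_k$ are i.i.d. with law $\mu$, and

$$P[R_1\ge a_1,\dots,R_k\ge a_k\mid Z_1^k]=\prod_{j\le k}m(a_j).$$

Apply it again, conditionally on $F$, to the $(F,0)$-urn:

$$P[R_1\ge a_1,\dots,R_k\ge a_k\mid F,Z_1^k]=\prod_{j\le k}U_j^{a_j}.$$

Taking the conditional expectation of the second identity given $Z_1^k$, we obtain

$$E\Big[\prod_{j\le k}U_j^{a_j}\,\Big|\,Z_1^k\Big]=\prod_{j\le k}m(a_j)\qquad\text{a.s.}\tag{3.5}$$

These identities are countably many, and a law on $[0,1]^k$ is determined by its moments (Weierstrass's approximation theorem). Hence, given $Z_1^k$, the variables $U_1,\dots,U_k$ are i.i.d. $B(1,\alpha)$. Since $k$ is arbitrary, the proof is complete. ∎

For $k=1$, the argument reduces to the familiar identity $E[G_1^a]=P[X_1=\dots=X_{a+1}]$. It extends to all $k$ at once because each count $R_j$ is finished when the next one begins.

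### 3.3. Representation of the Process and Limits of the Frequencies.

It remains to check that the sample discovers all of $F$, and that $G_k$ is the limiting frequency of $Z_k$, which is how Rolin defines it. Let

$$\hat F_n=\frac1n\sum_{i\le n}\varepsilon_{X_i}.$$

**Proposition 3.3.** Under the assumption, almost surely,

$$F=\sum_{k\ge1}G_k\,\varepsilon_{Z_k},\qquad G_k=U_k\prod_{j<k}(1-U_j).\tag{3.6}$$

Moreover, $\hat F_n(Z_k)\to G_k$ a.s. and in $L_p$ for every $k$ and every $0<p<\infty$, and $\sup_{B\in\mathcal S}|\hat F_n(B)-F(B)|\to0$ a.s.

**Proof:** By (3.1), $F(S_{k+1})=(1-U_k)F(S_k)$, so

$$F(S_{k+1})=\prod_{j\le k}(1-U_j).\tag{3.7}$$

This gives the formula for $G_k$. The sequence (3.7) decreases and has mean $(\alpha/(\alpha+1))^k$, so it tends to zero a.s. Thus $F$ is carried by the distinct points $Z_k$, which proves (3.6).

Given $F$, the strong law of large numbers holds simultaneously at the countably many atoms of $F$. Each $Z_k$ is one of them, because $G_k>0$ a.s. Hence $\hat F_n(Z_k)\to G_k$ a.s., and in $L_p$ by boundedness. Finally, by dominated convergence,

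$$\sup_{B\in\mathcal S}|\hat F_n(B)-F(B)|=\sum_{k\ge1}\big(G_k-\hat F_n(Z_k)\big)^+\to0\qquad\text{a.s.}$$

∎

Propositions 3.2 and 3.3 together contain Propositions 3.12 and 3.14 of Rolin (1993), as well as the convergence statements of his Propositions 3.10 and 3.11.

## 4. Application to Simulation.

The simulation method of Rolin (1993, section 4) for $\mathcal Di(\alpha\mu)$ with $\mu$ diffuse follows at once. Draw independent $Z_k\sim\mu$ and $U_k\sim B(1,\alpha)$, and keep the first $N$ terms of (3.6). By (3.7), the largest error over all measurable sets is

$$L_N=\prod_{k\le N}(1-U_k).$$

Each $-\ln(1-U_k)$ is exponential with rate $\alpha$. Therefore $-\ln L_N$ has the Gamma distribution with shape $N$ and rate $\alpha$, and $E[L_N]=(\alpha/(\alpha+1))^N$.
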